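\documentclass[letterpaper]{scrartcl}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\zb}{\bar z}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Cheapest Tickets under Single Counting: Running Time versus
Approximation Ratio, up to Nearly Linear Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many zone tariffs charge a zone only once, however often a passenger enters it.
Sch\"obel and Urban showed that a cheapest ticket is then NP-hard to find, and that
a path with fewest zones can be found in polynomial time if at most one zone is
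disconnected.

In this paper, we study networks with $n$ stations and $d$ disconnected zones.
Random sampling approximates the minimum number of zones within a ratio $\rho$ in time
$\beta(\rho)^d n^{O(1)}$, where $\beta(\rho)=1+(\rho-1)^{\rho-1}/\rho^\rho$.
Under the randomized Strong Exponential Time Hypothesis, we prove that the exponent
cannot be lowered by any constant factor, for every nondecreasing, efficiently
computable ratio $\rho=o(d/\log d)$. This holds even on series-parallel networks
with only $d^{O(\log d)}$ stations. The range is best possible, since ratios of order
$d/\log d$ take polynomial time. The bounds carry over to cheapest tickets whenever
the price is a fixed positive power of the number of zones.
\end{abstract}

\section{Introduction}

In a zone tariff with \emph{single counting}, the fare depends on the number of
different zones on a journey. A detour may then save money because it returns to zones
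which have already been paid for. Sch\"obel and Urban \cite[Section~4.4]{SU} prove that
the underlying \textsc{Minimum-Zone Path} problem (MZP) is NP-complete, and deduce that
the cheapest ticket problem is NP-hard. They also solve MZP in polynomial time if all
zones but one induce connected subnetworks.

This leaves open how the effort grows with the number $d$ of disconnected zones, and
how much of it can be avoided if a passenger accepts $\rho$ times the minimum number of
zones. For networks with $n$ stations, we give two matching bounds in terms of
$\beta(\rho)=1+(\rho-1)^{\rho-1}/\rho^\rho$.

\begin{description}
\item[Upper bound:] A randomized algorithm achieves the ratio $\rho$ in time
$\beta(\rho)^d n^{O(1)}$. This is polynomial for $\rho=\Omega(d/\log d)$.
\item[Lower bound:] Under the randomized Strong Exponential Time Hypothesis, time
$\beta(\rho)^{(1-\varepsilon)d}n^{O(1)}$ does not suffice for any $\varepsilon>0$ and any
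nondecreasing, efficiently computable $\rho=o(d/\log d)$. This remains true on
series-parallel, hence planar, networks with $n\le d^{O(\log d)}$.
\end{description}

The upper bound adapts a known sampling method. The lower bound is the main result.
Its strength lies in the large ratios and the small networks. For instance, it excludes
even the ratio $d/(\log d\,\log\log d)$ in polynomial time.
\medskip

MZP is the node version of the minimum-color, or minimum-label, path problem
\cite{YVJ}; its NP-completeness also appears in \cite{Blanco}. Hassin, Monnot and Segev
\cite{HMS} give an $O(\sqrt n)$-approximation for minimum-label paths, and networks with
few disconnected colors are treated in \cite{CPRV}. Hardness results can be imported
from the problem of satisfying a monotone formula with few true variables. That problem
is NP-hard to approximate within $2^{\log^{1-o(1)}n}$ \cite{DS}, and hard within a
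polynomial factor under a dense-versus-random conjecture \cite{CMV}. If the optimum is
$k$, the Exponential Time Hypothesis excludes a ratio $n^{c/k}$, for some $c>0$, in time
$n^{o(k)}$ \cite{GLRZ}. These results do not determine the time needed for a given ratio.

The function $\beta$ is due to Esmer et al.\ \cite{EKMNS}. They obtain it as the base of
approximate exhaustive search, and show that it is optimal if feasibility can only be
tested through an oracle. For $\rho=1$, the base $2$ is also known to be optimal for
\textsc{Hitting Set} under the Strong Exponential Time Hypothesis \cite{Cygan}, and
\textsc{Hitting Set} embeds into MZP. This special case cannot explain large ratios,
however, because the greedy algorithm approximates it within $1+\ln n$. For instances of
our size, that is $O(\log^2 d)$. Even with $n\le 2^{O(d/\rho)}$, hardness would be
confined to $\rho=O(\sqrt d)$.

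Our reduction borrows three ideas. Encoding strings by small sets, few of which fit into
any set of moderate size, goes back to Umans' use of dispersers \cite{Umans}. A
conjunction over hash functions followed by a disjunction over hash values is used by
Marx \cite{Marx}, see also \cite{KLM,GLRZ}. Our checksums are a form of tabulation
hashing \cite{Siegel}. We add a tree of short checksums which a small monotone formula can
verify, and a staged reuse of the zones which yields the exact constant in the exponent.
\medskip

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:alg} contains the
algorithm. We develop the reduction in Section~\ref{sec:red} and derive the lower bounds
in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists open questions.
Table~\ref{tab} gives an overview.

\begin{table}[ht]
\caption{Overview of the results for MZP. The hypotheses are defined in
Section~\ref{sec:model}.}\label{tab}
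\centering\small
\begin{tabular}{|llll|}\hline
ratio & time & status & \\ \hline\hline
any $\rho\ge1$ & $\beta(\rho)^dn^{O(1)}$ & randomized algorithm &
Theorem~\ref{thm:alg}\\ \hline
$\rho=o(d/\log d)$ & $\beta(\rho)^{(1-\varepsilon)d}n^{O(1)}$ & excluded by rSETH &
Theorem~\ref{thm:main}\\ \hline
$\rho=o(d/\log d)$ & $2^{o(d/\rho)}n^{O(1)}$ & excluded by rETH &
Theorem~\ref{thm:main}\\ \hline
$n^{c/\log k}$, optimum $\le k$ & $n^{o(k/\log k)}$ & excluded by rETH for some $c>0$ &
Corollary~\ref{cor:few}\\ \hline
\end{tabular}
\end{table}

\section{Zone Tariffs with Single Counting}\label{sec:model}

We use the model of \cite{SU}. A \emph{public transport network} (PTN) is a simple,
connected, undirected graph on $n$ stations. Paths may repeat stations. The stations are
partitioned into \emph{zones}. A zone is \emph{connected} if it induces a connected
subgraph, and $d$ is the number of the other zones. We write $\zb(W)$ for the number of
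different zones on a path $W$, and $\opt(x,y)$ for the minimum of $\zb(W)$ over all
$x$-$y$-paths. A \emph{$\rho$-approximation} for MZP is an $x$-$y$-path $W$ with
$\zb(W)\le\rho\cdot\opt(x,y)$.

\begin{definition}
Let $P\colon\mathbb N_{\ge1}\to\mathbb R_{\ge0}$ be a nondecreasing price function. A
\emph{ticket} from $x$ to $y$ is a sequence of paths $(H_1,\dots,H_r)$ with subpaths $W_j$
of $H_j$ whose concatenation $W_1+\dots+W_r$ is an $x$-$y$-path. Its \emph{price} is
$\sum_j P(\zb(H_j))$.
\end{definition}

We do not assume the \emph{no-stopover property} of \cite{SU}, so splitting a journey may
be profitable. We always take $x\ne y$, and we count evaluations, additions and comparisons
of prices as single steps. Randomized algorithms may draw uniform integers and have to
succeed with probability at least $2/3$. We write $\log$ for the binary logarithm and
$[N]=\{1,\dots,N\}$.

The lower bounds rest on the randomized forms of the hypotheses of \cite{IP}. Here $m$ is
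the number of variables.
\begin{description}
\item[rETH:] For some $\delta>0$, no randomized algorithm solves 3-SAT in time
$O(2^{\delta m})$.
\item[rSETH:] For every $\varepsilon>0$, there is a $w$ such that no randomized algorithm
solves $w$-SAT in time $O(2^{(1-\varepsilon)m})$.
\end{description}

Both of our bounds are governed by the quantity
\[
M(K,k,\ell)=\binom Kk\Big/\binom \ell k=\prod_{i=0}^{k-1}\frac{K-i}{\ell-i},
\qquad 0\le k\le\ell\le K .
\]
A random $\ell$-subset of $[K]$ contains a given $k$-subset with probability
$1/M(K,k,\ell)$. For $\rho\ge1$, let $\theta=\theta(\rho)=(\rho-1)^{\rho-1}/\rho^\rho$ with
$0^0=1$, so that $\beta(\rho)=1+\theta$. The function $\theta$ is decreasing, and
$\rho\theta=(1-1/\rho)^{\rho-1}$ gives
\begin{equation}\label{eq:theta}
1/(e\rho)\le\theta\le1/\rho .
\end{equation}

\begin{example}
We have $\beta(1)=2$ and $\beta(2)=1.25$. For $\rho\to\infty$, we get
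$\beta(\rho)^d=\exp((1+o(1))\,d/(e\rho))$. Thus the ratio $d^{3/4}$ corresponds to the
time $\exp((1+o(1))\,d^{1/4}/e)\,n^{O(1)}$.
\end{example}

The following computation is that of \cite{EKMNS}. We need it uniformly in $\rho$.

\begin{lemma}\label{lem:M}
Let $\rho\ge1$ and $\ell_k=\min\{d,\lfloor\rho k\rfloor\}$.
\begin{itemize}
\item[(a)] For all $0\le k\le d$, we have $M(d,k,\ell_k)\le(d+1)^2\beta(\rho)^d$.
\item[(b)] If $d\ge8$, some $k$ satisfies $\rho k\le 3d/4$ and
$M(d,k,\ell_k)\ge\beta(\rho)^d/(d+1)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $k\ge1$, the function $G(u)=u^u/(k^k(u-k)^{u-k})$ is increasing on $u\ge k$, and
$G(\rho k)=\theta^{-k}$. We use the standard entropy bounds
$G(\ell)/(\ell+1)\le\binom\ell k\le G(\ell)$.

(a) If $k=0$ or $\ell_k=d$, then $M(d,k,\ell_k)=1$. Otherwise, $\ell=\ell_k$ satisfies
$\rho k\le\ell+1\le d$, so
\[
\binom\ell k\ge\frac1{k+1}\binom{\ell+1}k\ge\frac{\theta^{-k}}{(d+1)^2}.
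\]
The claim follows from $\binom dk\theta^k\le(1+\theta)^d$.

(b) The largest of the $d+1$ terms $\binom dk\theta^k$ occurs at
$k=\lfloor(d+1)\theta/(1+\theta)\rfloor$, and $\binom{\ell_k}k\le\theta^{-k}$. This gives
the bound on $M$. Next, $1/(\rho\theta)+1/\rho\ge3/2$. For $\rho\le2$ this follows from
\eqref{eq:theta}, and for $\rho\ge2$ Bernoulli's inequality gives $1/(\rho\theta)\ge2$.
Hence $\rho k\le2(d+1)/3\le3d/4$.
\end{proof}

\section{Computing Paths and Tickets}\label{sec:alg}

We apply the sampling of \cite{EKMNS} to the disconnected zones and treat the connected
zones by shortest paths as in \cite{SU}. For a set $\mathcal A$ of disconnected zones, let
$G_{\mathcal A}$ be the subgraph induced by the connected zones and the zones in
$\mathcal A$. A step along an edge has weight $1$ if it enters a connected zone from
another zone, and weight $0$ otherwise.

\begin{lemma}\label{lem:sp}
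Let $W$ be a $u$-$v$-path of minimum weight in $G_{\mathcal A}$. If some $u$-$v$-path in
$G_{\mathcal A}$ traverses $c$ different connected zones, then $\zb(W)\le|\mathcal A|+c$.
\end{lemma}
\begin{proof}
Call a maximal subpath inside one connected zone a \emph{run}. The number of runs of a
path is its weight, plus one if $u$ lies in a connected zone. Hence $W$ has the fewest
runs. If the given path has two runs in one zone, replace the section between them by a
path inside that zone. This lowers the number of runs and adds no zone. Repeating it, we
reach a path with at most $c$ runs. So $W$ meets at most $c$ connected zones.
\end{proof}

\begin{algorithm}[ht]
\caption{Single counting: approximate paths between all stations.}\label{alg}
\KwIn{PTN with a zone partition, ratio $\rho\ge1$}
\KwOut{a $u$-$v$-path $W_{uv}$ for all stations $u,v$}
Initialize each $W_{uv}$ with an arbitrary $u$-$v$-path.\\
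\For{$k=0,\dots,d$ and $i=1,\dots,3n\lceil M(d,k,\ell_k)\rceil$}{
Draw a uniformly random set $\mathcal A$ of $\ell_k$ disconnected zones.\\
Compute minimum-weight paths between all connected pairs in $G_{\mathcal A}$.\\
Replace $W_{uv}$ whenever the new $u$-$v$-path has fewer different zones.}
\Return all $W_{uv}$
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} runs in time $\beta(\rho)^dn^{O(1)}$. With probability at least $2/3$,
all paths $W_{uv}$ are $\rho$-approximations.
\end{theorem}
\begin{proof}
The time bound is Lemma~\ref{lem:M}(a). Let an optimal $u$-$v$-path use $k$ disconnected
and $c$ connected zones. Except with probability $e^{-3n}$, one of the sets drawn for this
$k$ contains these $k$ zones. Then $\zb(W_{uv})\le\rho k+c\le\rho(k+c)$ by
Lemma~\ref{lem:sp}. Finally, $n^2e^{-3n}\le1/3$.
\end{proof}

\begin{corollary}\label{cor:alg}
There are randomized algorithms which compute
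\begin{itemize}
\item a cheapest ticket in time $2^dn^{O(1)}$, for every nondecreasing $P$;
\item a ticket of at most $\rho^\alpha$ times the minimum price in time
$\beta(\rho)^dn^{O(1)}$, for $P(i)=i^\alpha$ with $\alpha>0$.
\end{itemize}
\end{corollary}
\begin{proof}
Give each pair $(u,v)$ the length $P(\zb(W_{uv}))$, compute a shortest $x$-$y$-path in the
resulting complete digraph, and buy the corresponding paths. Consider any ticket
$(H_1,\dots,H_r)$, and let its part $W_j$ lead from $u$ to $v$. If Algorithm~\ref{alg}
succeeds, then $\zb(W_{uv})\le\rho\,\zb(W_j)\le\rho\,\zb(H_j)$. So we pay at most
$\sum_jP(\lfloor\rho\,\zb(H_j)\rfloor)$. This gives both claims, the first with $\rho=1$.
\end{proof}

\section{A Reduction with Few Zones}\label{sec:red}

With $K$ zones, about $M(K,k,\ell)$ samples distinguish $\opt\le k$ from $\opt>\ell$. We
now show that this task can express satisfiability on almost $\log M(K,k,\ell)$ variables.

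A \emph{formula} is a tree of $\wedge$- and $\vee$-gates whose leaves are literals or
constants. Its size $|\varphi|$ is its number of leaves. An empty disjunction is the
constant $0$.

\begin{theorem}\label{thm:red}
For every rational $\varepsilon\in(0,1)$, there are an integer $c$ and a randomized
algorithm with the following properties. The input consists of integers
$1\le k\le\ell\le3K/4$ and a formula $\varphi$ with $m\ge1$ variables, where
\begin{equation}\label{eq:cap}
m\le(1-\varepsilon)\log M(K,k,\ell)-c\log K .
\end{equation}
The output is a series-parallel PTN with stations $x,y$ and exactly $K$ zones, all of them
disconnected. It has at most
\begin{equation}\label{eq:size}
|\varphi|\cdot K^{c\log(2+m/\log K)}
\end{equation}
stations and is computed in time polynomial in this bound. Moreover:
\begin{itemize}
\item If $\varphi$ is satisfiable, then $\opt(x,y)\le k$.
\item If $\varphi$ is unsatisfiable, then $\opt(x,y)>\ell$ with probability at least $0.9$.
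\end{itemize}
\end{theorem}

We first encode assignments by sets, then improve the rate of the encoding, and finally
build the PTN.

\subsection{Encoding Assignments by Sets of Zones}

Besides ordinary variables $\xi_j$, our formulas contain variables $z_1,\dots,z_N$ which
are never negated. They will indicate the zones paid for. A set $X\subseteq[N]$ stands for
the assignment with $z_a=1$ exactly for $a\in X$. We write $z(A)=\bigwedge_{a\in A}z_a$,
and we call a formula in the $z_a$ alone \emph{monotone}.

Let $F=(F_{j,b})$ be a family of monotone formulas. For a formula $\psi$, let $\psi[F]$
arise by replacing each leaf $\xi_j$ by $F_{j,1}$ and each leaf $\neg\xi_j$ by $F_{j,0}$.
Raising the value of a leaf never lowers the value of a formula. Hence, for all $\xi$
and~$X$, and with any further variables held fixed,
\begin{align}
F_{j,\xi_j}(X)=1\text{ for all }j\quad&\Longrightarrow\quad
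\psi[F](X)\ge\psi(\xi,X),\label{eq:up}\\
F_{j,1-\xi_j}(X)=0\text{ for all }j\quad&\Longrightarrow\quad
\psi[F](X)\le\psi(\xi,X).\label{eq:down}
\end{align}
We also use two classical facts \cite{Wegener}. A formula in ordinary variables can be
negated without changing its size. The parity of $r$ bits, and the condition that exactly
$i$ of them are $1$, have formulas which can be constructed in time $r^{O(1)}$.

\begin{definition}
An \emph{$(N,k,\ell)$-selector} for $m$ bits consists of a finite set $S$, sets
$\Gamma(\xi)\subseteq[N]$ of size at most $k$ for $\xi\in\{0,1\}^m$, and monotone formulas
$F_{s,f,j,b}$ for $s,f\in S$, $j\in[m]$, $b\in\{0,1\}$.
\begin{itemize}
\item It is \emph{complete} if for all $\xi$ and $s$, there is an $f$ with
$F_{s,f,j,\xi_j}(\Gamma(\xi))=1$ for all $j$.
\item It is \emph{unambiguous} if for every $X\subseteq[N]$ with $|X|\le\ell$, there is an
$s$ with $F_{s,f,j,0}(X)\wedge F_{s,f,j,1}(X)=0$ for all $f$ and $j$.
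\end{itemize}
\end{definition}

One should think of $s$ as a hash function and of $f$ as a fingerprint. A set $X$ may
contain the encodings of several strings, but for a suitable $s$ each fingerprint selects
at most one of them.

\begin{lemma}\label{lem:sel}
For every rational $\eta\in(0,1)$, there is an integer $c_1$ with the following property.
Let $1\le k\le\ell<N\le K$ and
\[
1\le m\le(1-\eta)\,k\log(N/\ell)-c_1\log K .
\]
Then a randomized algorithm constructs a complete $(N,k,\ell)$-selector for $m$ bits in
time $K^{c_1\log(2+m/\log K)}$. The map $\Gamma$ is given by formulas of size at most
$K^{c_1}$ for the conditions $a\in\Gamma(\xi)$. The selector is unambiguous with
probability at least $1-2^{-K}$.
\end{lemma}
\begin{proof}
Put
\[
\lambda=\log(N/\ell),\quad L=4K,\quad \tau=\lceil3\log L\rceil,\quad
\sigma=\lceil3\tau/\eta\rceil,\quad B=\lceil m/\sigma\rceil .
\]
We take $c_1$ large enough that $\sigma\le c_1\log K$. Since
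$k\lambda\le\ell\log(N/\ell)\le N$, we have
\begin{equation}\label{eq:B}
B\sigma\le m+\sigma\le(1-\eta)k\lambda\le K .
\end{equation}
Pad the $m$ bits with zeros and cut them into $B$ blocks of length $\sigma$. Take a tree of
height $\lceil\log B\rceil$ whose leaves are the blocks in their order and in which each
inner node $u$ has two children $u',u''$. It has $2B-1\le K$ nodes. A \emph{string at $u$}
is an assignment to the bits below $u$. At an inner node, we write it as $\xi=\xi'\xi''$.

Let $S=\F$ be the smallest field of characteristic $2$ with more than $K^2L^4$ elements.
For $s\in\F$, let $h_s(\xi)=\sum_j\xi_js^j$. Two different strings at the same node collide
for at most $K$ values of $s$. Counting pairs therefore shows:
\begin{quote}
(H) Given at most $L^2$ strings at each node, there is a single $s$ such that $h_s$ is
injective on the given strings at every node.
\end{quote}

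\emph{The encoding.} All the following random choices are independent. For each word
$\omega$ of length $\sigma$ or $\tau$, let $A(\omega)$ be the set obtained from
$\lceil|\omega|/\lambda\rceil$ uniform draws from $[N]$, with replacement. For each inner
node $u$ and each $s\in\F$, choose a uniformly random table
$R_{u,s}\colon\F\to\{0,1\}^\tau$. The \emph{checksum} of a string at $u$ is
\[
g_u(\xi)=\bigoplus_{s\in\F}R_{u,s}(h_s(\xi)).
\]
Let $\Gamma_u(\xi)=A(\xi)$ at a leaf, and
\[
\Gamma_u(\xi)=\Gamma_{u'}(\xi')\cup\Gamma_{u''}(\xi'')\cup A(g_u(\xi))
\]
at an inner node. Let $\Gamma$ be the map at the root. From $\lambda\le\tau$ and
\eqref{eq:B}, we get
\[
|\Gamma(\xi)|\le B\Bigl(\frac{\sigma+\tau}\lambda+2\Bigr)
\le\frac{B(\sigma+3\tau)}\lambda\le\frac{(1+\eta)B\sigma}\lambda\le k .
\]

\emph{Short lists.} Let $C_u(X)$ be the set of strings $\xi$ at $u$ with
$\Gamma_u(\xi)\subseteq X$. We claim that, with probability at least $1-2^{-K}$,
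\begin{equation}\label{eq:lists}
|C_u(X)|\le L\quad\text{for all nodes $u$ and all $X$ with }|X|\le\ell .
\end{equation}
We use the following estimate. Among at most $J$ independent events, each of probability at
most $1/J$, at least $L$ occur with probability at most $\binom JLJ^{-L}\le1/L!$.

Fix $X$, and call $\omega$ \emph{admitted} if $A(\omega)\subseteq X$. This has probability
at most $2^{-|\omega|}$. So for each of the two lengths, the event that more than $L$ words
are admitted has probability at most $1/L!$.

Now let $u$ be an inner node. Condition on all sets $A(\omega)$ and on the tables of all
other nodes. This fixes $C_{u'}(X)$ and $C_{u''}(X)$. Suppose that both have at most $L$
elements and that at most $L$ words of length $\tau$ are admitted. There are at most $L^2$
concatenations $\xi'\xi''$ from the two lists, and some $h_s$ is injective on them by (H).
They address different entries of $R_{u,s}$, so their checksums are independent and
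uniform. Each checksum is admitted with probability at most $L/2^\tau\le1/L^2$. Hence
$|C_u(X)|>L$ has conditional probability at most $1/L!$.

If some list for $X$ is too long, consider a lowest node where this happens. Then one of
these at most $K+2$ events has occurred. Summing over $X$, we see that \eqref{eq:lists}
fails with probability at most $2^K(K+2)/L!\le2^{-K}$, because $L!\ge2^{4K}$.

\emph{The formulas.} At a leaf $u$, let
\[
F^u_{s,f,j,b}=\bigvee_{\xi:\ h_s(\xi)=f,\ \xi_j=b}z(A(\xi)).
\]
At an inner node $u$, fix $s,f,j,b$. For $\omega\in\{0,1\}^\tau$, let $\psi_\omega(\xi)$ be
a formula for
\[
h_s(\xi)=f,\qquad \xi_j=b,\qquad g_u(\xi)=\omega .
\]
It can be constructed in time $K^{O(1)}$. Indeed, for every $t\in\F$, each bit of
$h_t(\xi)$ is a parity of bits of $\xi$. Each bit of $R_{u,t}(h_t(\xi))$ is a disjunction
of at most $|\F|$ conditions prescribing the value of $h_t(\xi)$. Each bit of $g_u(\xi)$ is
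a parity of $|\F|$ such bits. With $D^u_{s,f}=F^u_{s,f,1,0}\vee F^u_{s,f,1,1}$, define
\[
F^u_{s,f,j,b}=\bigvee_{f',f''\in\F}\ \bigvee_{\omega\in\{0,1\}^\tau}
\Bigl(z(A(\omega))\wedge D^{u'}_{s,f'}\wedge D^{u''}_{s,f''}\wedge
\psi_\omega\bigl[F^{u'}_{s,f'},F^{u''}_{s,f''}\bigr]\Bigr).
\]
Here the two families are substituted for the bits of $\xi'$ and $\xi''$, respectively. The
selector uses the formulas at the root with $j\in[m]$.

\emph{Completeness.} We show by induction that $\xi\in C_u(X)$ implies
$F^u_{s,h_s(\xi),j,\xi_j}(X)=1$ for all $s$ and $j$. At a leaf, this holds by definition.
At an inner node, take $f'=h_s(\xi')$, $f''=h_s(\xi'')$ and $\omega=g_u(\xi)$. The
corresponding term is true by induction and \eqref{eq:up}. Taking $X=\Gamma(\xi)$ at the
root gives completeness.

\emph{Unambiguity.} Assume \eqref{eq:lists} and let $|X|\le\ell$. By (H), choose $s$ such
that $h_s$ is injective on every $C_u(X)$. We show by induction that
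\begin{equation}\label{eq:sound}
F^u_{s,f,j,b}(X)=1\quad\Longrightarrow\quad
h_s(\xi)=f\text{ and }\xi_j=b\text{ for some }\xi\in C_u(X).
\end{equation}
Again, this holds at a leaf by definition. At an inner node, consider a true term with
indices $f',f'',\omega$. Since $D^{u'}_{s,f'}(X)=1$, some $\xi'\in C_{u'}(X)$ has the
fingerprint $f'$. It is the only one, so $F^{u'}_{s,f',i,1-\xi'_i}(X)=0$ for all $i$ by
induction. We obtain $\xi''$ in the same way. By \eqref{eq:down}, the string
$\xi=\xi'\xi''$ satisfies $\psi_\omega$. As $A(\omega)\subseteq X$, it lies in $C_u(X)$.
This proves \eqref{eq:sound}. At the root, \eqref{eq:sound} and injectivity give
unambiguity.

\emph{Size.} A formula at a leaf has size at most $2^\sigma K=K^{O(1/\eta)}$. Each level
multiplies the size by $K^{O(1)}$, the height is at most $2\log(2+m/\log K)$, and there are
$K^{O(1)}$ formulas. The condition $a\in\Gamma(\xi)$ says that some block or some checksum
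of $\xi$ equals a word $\omega$ with $a\in A(\omega)$. It thus has a formula of size
$K^{O(1/\eta)}$. All claimed bounds follow for large $c_1$.
\end{proof}

\subsection{Reusing the Remaining Zones}

One selector stores about $k\log(K/\ell)$ bits, which may be smaller than
$\log M(K,k,\ell)$ by a constant factor. We close this gap by encoding in stages. After
each stage, the elements just used are removed and the others are renumbered.

\begin{lemma}\label{lem:formula}
For every rational $\varepsilon\in(0,1)$, there is an integer $c$ with the following
property. From an input as in Theorem~\ref{thm:red}, a randomized algorithm constructs a
monotone formula $\Phi$ in $z_1,\dots,z_K$ of size at most \eqref{eq:size}, in time
polynomial in that bound, such that:
\begin{itemize}
\item If $\varphi$ is satisfiable, then $\Phi(X)=1$ for some $X$ with $|X|\le k$.
\item Otherwise, with probability at least $0.9$, $\Phi(X)=0$ for all $X$ with
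$|X|\le\ell$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\eta=\varepsilon/2$, take $c_1$ from Lemma~\ref{lem:sel}, and fix an integer $Q\ge6$
with $1+3\log(eQ)\le\eta Q$. We will take $c\ge Q(c_1+2)$. Write $M=M(K,k,\ell)$. Since
$\log M\le k\log K$, condition \eqref{eq:cap} forces $k\ge Q$. Put
\[
\kappa=\lfloor k/Q\rfloor\ge1,\qquad N_q=K-(q-1)\kappa,\qquad t_q=\ell-(q-1)\kappa .
\]
Note that $\kappa\le t_q<N_q$ for $q\in[Q]$.

\emph{Capacity of the stages.} The numbers $a_i=\log\frac{K-i}{\ell-i}$, $0\le i<k$, are
nondecreasing and have the sum $\log M$. Hence
\[
\sum_{q=1}^Q\kappa\log(N_q/t_q)=\sum_{q=1}^Q\kappa\,a_{(q-1)\kappa}
\ge\sum_{i<(Q-1)\kappa}a_i .
\]
At most $\kappa+Q$ of the $a_i$ are missing on the right. From $\ell\ge k$, we get
$a_i\le a_0+\log\frac k{k-i}$. Also $a_0\ge\log(4/3)>1/3$. Using
$\kappa!\ge(\kappa/e)^\kappa$, the last $\kappa$ terms sum to at most
\[
\kappa\Bigl(a_0+\log\frac{ek}\kappa\Bigr)\le\frac kQ\bigl(a_0+\log(eQ)\bigr)
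\le\eta ka_0\le\eta\log M .
\]
Each other missing term is at most $\log K$. Therefore
\[
\sum_{q=1}^Q\bigl\lfloor(1-\eta)\kappa\log(N_q/t_q)-c_1\log K\bigr\rfloor
\ge(1-\eta)^2\log M-Q(c_1+2)\log K\ge m .
\]
We can thus split the variables into groups $\xi^1,\dots,\xi^Q$ such that
Lemma~\ref{lem:sel} provides an $(N_q,\kappa,t_q)$-selector $(S_q,\Gamma_q,F^q)$ for each
nonempty group. For an empty group, take $|S_q|=1$ and $\Gamma_q=\emptyset$. All selectors
are unambiguous except with probability $Q2^{-K}\le Q2^{-Q}\le0.1$.

\emph{Construction.} Let $\pi_r(\xi^q)$, $r\in[N_{q+1}]$, be the $r$-th largest element of
$[N_q]\setminus\Gamma_q(\xi^q)$. The other elements of $[N_q]$ form a set
$U(\xi^q)\supseteq\Gamma_q(\xi^q)$ of size exactly $\kappa$. We have $\pi_r(\xi^q)=a$ if
and only if $a$ and exactly $r-1$ larger elements lie outside $\Gamma_q(\xi^q)$. So the
conditions $\pi_r(\xi^q)=a$ and $a\notin U(\xi^q)$ have formulas of size $K^{O(c_1)}$. We
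denote these formulas by angle brackets.

We define formulas $\Phi_q$ in $\xi^1,\dots,\xi^{q-1}$ and $z_1,\dots,z_{N_q}$, starting
with $\Phi_{Q+1}=\varphi$. Given $\Phi_{q+1}$, simultaneously replace each variable $z_r$
by $\bigvee_{a\in[N_q]}(\langle\pi_r(\xi^q)=a\rangle\wedge z_a)$, and take the conjunction
with $\bigwedge_{a\in[N_q]}(\langle a\notin U(\xi^q)\rangle\vee z_a)$. Call the result
$\Psi_q$. With $X'=\{r:\pi_r(\xi^q)\in X\}$, it satisfies
\begin{equation}\label{eq:psi}
\Psi_q(\xi^1,\dots,\xi^q,X)=1\iff
U(\xi^q)\subseteq X\text{ and }\Phi_{q+1}(\xi^1,\dots,\xi^q,X')=1 .
\end{equation}
In this case $|X'|=|X|-\kappa$. Now eliminate the group $\xi^q$ by setting
\[
\Phi_q=\bigwedge_{s\in S_q}\ \bigvee_{f\in S_q}\Psi_q[F^q_{s,f}] .
\]
The output is $\Phi=\Phi_1$. Each of the $Q$ stages multiplies the size by
$K^{O(c_1\log(2+m/\log K))}$, which gives \eqref{eq:size} for large $c$.

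\emph{Correctness.} Let $(\xi^1,\dots,\xi^Q)$ satisfy $\varphi$. Put $X_{Q+1}=\emptyset$
and $X_q=U(\xi^q)\cup\{\pi_r(\xi^q):r\in X_{q+1}\}$. Then
$X_q\supseteq\Gamma_q(\xi^q)$. By \eqref{eq:psi}, completeness and \eqref{eq:up}, downward
induction gives $\Phi_q(\xi^1,\dots,\xi^{q-1},X_q)=1$. In particular, $\Phi(X_1)=1$, and
$|X_1|=Q\kappa\le k$.

Conversely, let all selectors be unambiguous, and suppose that
$\Phi_q(\xi^1,\dots,\xi^{q-1},X)=1$ with $|X|\le t_q$. Take the $s$ which unambiguity
provides for $X$, and an $f$ for which $\Psi_q[F^q_{s,f}]$ is true. We can choose $\xi^q$
such that $F^q_{s,f,j,1-\xi^q_j}(X)=0$ for all $j$. By \eqref{eq:down} and \eqref{eq:psi},
we obtain $\Phi_{q+1}(\xi^1,\dots,\xi^q,X')=1$ with $|X'|\le t_{q+1}$. Starting from
$\Phi(X)=1$ with $|X|\le\ell$, this yields a satisfying assignment of $\varphi$ after $Q$
steps.
\end{proof}

\subsection{Construction of the PTN}

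We use the usual translation of formulas into series-parallel networks. As in \cite{SU},
the junctions form an additional zone.

\begin{proof}[Proof of Theorem~\ref{thm:red}]
For large $c$, condition \eqref{eq:cap} forces $k\ge3$. We have
$\log M(K-1,k-1,\ell-1)\ge\log M(K,k,\ell)-\log K$ and $\ell-1\le3(K-1)/4$. So, for large
$c$, Lemma~\ref{lem:formula} applies to $(K-1,k-1,\ell-1)$. In the resulting formula,
replace each constant $0$ by $z([K-1])$, and take the disjunction with two further copies
of $z([K-1])$. This does not change the value on sets of size at most $\ell-1$. Call the
new formula $\Phi$.

Represent each leaf by a path on three stations whose ends lie in the zone $Z_0$. The
middle station lies in $Z_a$ for a leaf $z_a$, and in $Z_0$ for a constant $1$. Compose
these networks in series at $\wedge$-gates and in parallel at $\vee$-gates, and let $x,y$
be the two terminals. The PTN is simple and connected and has at most $3|\Phi|$ stations.
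This is within \eqref{eq:size} for large $c$.

By induction on the formula, $x$ and $y$ are connected within
$Z_0\cup\bigcup_{a\in X}Z_a$ if and only if $\Phi(X)=1$. Hence
$\opt(x,y)=1+\min\{|X|:\Phi(X)=1\}$, which gives both claims on $\opt(x,y)$. Finally, each
$Z_a$ with $a\ge1$ has at least two stations and no edge, and the inner junctions of the
two added conjunctions are isolated in $Z_0$. So all $K$ zones are disconnected.
\end{proof}

\section{Lower Bounds for Paths and Tickets}\label{sec:lower}

We can now show that the running time of Algorithm~\ref{alg} has the best possible
exponent.

\begin{theorem}\label{thm:main}
Let $\rho\colon\mathbb N\to\mathbb Q_{\ge1}$ be nondecreasing and computable in time
$d^{O(1)}$, with $\rho(d)=o(d/\log d)$.
\begin{itemize}
\item Under rSETH, for no $\varepsilon>0$ does a randomized algorithm compute a
$\rho(d)$-approximation for MZP in time $\beta(\rho(d))^{(1-\varepsilon)d}\,n^{O(1)}$.
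\item Under rETH, there is a $\delta>0$ such that no randomized algorithm computes one in
time $2^{\delta d/\rho(d)}\,n^{O(1)}$.
\end{itemize}
Both statements hold for series-parallel PTNs with $d$ zones in total and
$n\le d^{O(\log d)}$, where the hidden constant depends only on $\varepsilon$.
\end{theorem}
\begin{proof}
Let $\mu(d)=d\log\beta(\rho(d))$. From $\log(1+\theta)\ge\theta$ and \eqref{eq:theta}, we
get
\begin{equation}\label{eq:mu}
\mu(d)\ge d/(e\rho(d))=\omega(\log d).
\end{equation}
As $\beta(\rho(d))$ is nonincreasing and at most $2$, we also have $\mu(d)\le\mu(d-1)+1$.

Fix a rational $\gamma\in(0,1)$, and use Theorem~\ref{thm:red} with $\gamma$ in place of
$\varepsilon$. Let $\varphi$ be a $w$-CNF formula with $m$ variables, where $m$ is large.
We may assume $|\varphi|\le m^{O(w)}$. Search for the smallest $d\ge8$ such that, for some
$k\ge1$ and $\ell=\lfloor\rho(d)k\rfloor\le3d/4$, condition \eqref{eq:cap} holds with
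$K=d$. It exists by Lemma~\ref{lem:M}(b) and \eqref{eq:mu}. Since $M(d,k,\ell)\le2^d$, we
have $d\ge m$. The search failed at $d-1$, so Lemma~\ref{lem:M}(b) gives
\[
(1-\gamma)\bigl(\mu(d-1)-\log d\bigr)-c\log d<m .
\]
Together with \eqref{eq:mu}, this shows
\begin{equation}\label{eq:m}
\mu(d)\le(1+o(1))\,\frac m{1-\gamma}\qquad\text{and}\qquad\log d=o(m).
\end{equation}

Apply Theorem~\ref{thm:red} to $(d,k,\ell)$. With $r=m/\log d\to\infty$, the bound
\eqref{eq:size} equals $|\varphi|\cdot2^{cm\log(2+r)/r}=2^{o(m)}$. Thus the search and the
construction take time $2^{o(m)}$, and $n=2^{o(m)}$. From $m\le d$, we also get
$n\le d^{O(c\log d)}$.

Run the assumed algorithm a constant number of times, and accept if it returns an
$x$-$y$-path with at most $\ell$ zones. If $\varphi$ is satisfiable, every
$\rho(d)$-approximation is such a path. If not, no such path exists with probability at
least $0.9$. So this decides $w$-SAT.

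For the first statement, we may assume $\varepsilon<1$, and we choose
$\gamma<\varepsilon$. By \eqref{eq:m}, the total time is
$2^{((1-\varepsilon)/(1-\gamma)+o(1))m}$. The constant in the exponent is below $1$ and
independent of $w$, contradicting rSETH. For the second statement, choose $\gamma=1/2$ and
$w=3$. By \eqref{eq:mu} and \eqref{eq:m}, we have $d/\rho(d)\le6m$. The total time is
$2^{(6\delta+o(1))m}$, contradicting rETH for small $\delta$.
\end{proof}

Next, we pass to tickets. For $P(i)=i^\alpha$, the no-stopover property holds if
$\alpha\le1$ and may fail otherwise. The result covers both cases.

\begin{corollary}\label{cor:ticket}
Let $P(i)=i^\alpha$ with fixed $\alpha>0$.
\begin{itemize}
\item Both bounds of Theorem~\ref{thm:main} also hold for computing a ticket of at most
$\rho(d)^\alpha$ times the minimum price. In particular, under rETH this is impossible in
polynomial time for every $\rho$ as in that theorem.
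\item For every constant $C>0$ and $d\ge2$, the price ratio
$\max\{1,d/(C\log d)\}^\alpha$ is achievable in randomized polynomial time.
\end{itemize}
\end{corollary}
\begin{proof}
In the preceding proof, join $R=d^{\lceil\alpha\rceil}$ copies of the PTN in series, all
using the same zones. This preserves the bounds on $n$. If $\varphi$ is satisfiable, one
path with at most $k$ zones leads through all copies. A successful run then returns a
ticket of price at most $(\rho(d)k)^\alpha<(\ell+1)^\alpha\le R$. This ticket has fewer
than $R$ paths, each with at most $\ell$ zones. The journey crosses the copies in $R$
non-overlapping sections and is split at fewer than $R$ points. Hence one path of the
ticket crosses a whole copy.

We therefore accept if some path of the ticket has at most $\ell$ zones and these zones
connect $x$ and $y$ in the original PTN. This cannot happen if $\opt(x,y)>\ell$. The time
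analysis is unchanged.

The second claim follows from Corollary~\ref{cor:alg}, because
$\beta(\rho)^d\le e^{d/\rho}$ by \eqref{eq:theta}.
\end{proof}

Finally, the size bound \eqref{eq:size} has a consequence for journeys through few zones.
Compared with the ratio $n^{c/k}$ obtained from \cite{GLRZ}, it gives a much larger ratio,
at the cost of a factor $\log k$ in the exponent of the time bound.

\begin{corollary}\label{cor:few}
Under rETH, there is a $\delta>0$ such that, for every sufficiently large fixed $k$, no
randomized algorithm distinguishes $\opt(x,y)\le k$ from $\opt(x,y)>n^{\delta/\log k}$ on
series-parallel PTNs in time $O(n^{\delta k/\log k})$.
\end{corollary}
\begin{proof}
Take $c$ from Theorem~\ref{thm:red} for $\varepsilon=1/2$, and let $k\ge8c$. For a 3-CNF
formula with $m$ variables, $m$ large, put $\ell=2^{\lceil4m/k\rceil}$ and $K=\ell^2$. Then
$\log M(K,k,\ell)\ge(k/2)\log K$. So the right-hand side of \eqref{eq:cap} is at least
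$(k/8)\log K\ge m$. Since $m/\log K\le k$, both $n$ and the construction time are at most
$K^{O(\log k)}=2^{O(m\log k/k)}$, with absolute constants. For small $\delta$, we thus have
$\ell\ge n^{\delta/\log k}$. The assumed algorithm would solve 3-SAT in time
$2^{O(\delta+\log k/k)\,m}$. This contradicts rETH for small $\delta$ and large $k$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under rSETH, the time needed to approximate MZP within $\rho$ is $\beta(\rho)^d$, up to
factors polynomial in $n$ and an arbitrarily small relative error in the exponent. This
holds for all nondecreasing, efficiently computable ratios $\rho=o(d/\log d)$, and at the
order $d/\log d$ the problem becomes polynomial. The same trade-off governs cheapest
tickets with prices $P(i)=i^\alpha$.

Our reduction is randomized and its networks have quasi-polynomial size, so it does not
establish NP-hardness of these ratios. It would be interesting to remove the randomness,
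and to find out for which ratios networks of polynomial size are equally hard. The best
polynomial-time ratio as a function of $n$ alone is also not determined by our results.

\end{document}
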